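\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{A Dimension-Free Oracle Inequality for Bayes--Sard Cubature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes--Sard cubature is known to converge at the worst-case rate $n^{-\alpha/d}$ when its kernel generates the Sobolev space $H^\alpha$. We show that, at nodes drawn from a determinantal process, the method gains a further factor $n^{-1/2}$ for a wide class of kernels. The main result is an oracle inequality for every square-integrable integrand. Its constant is independent of the dimension, and the kernel need not be stationary, isotropic or associated with a differential operator. For product kernels of smoothness $\alpha$ it gives the root mean square error $n^{-\alpha-1/2}$ up to logarithms and, under a summability condition, $n^{-\alpha-1/2+\varepsilon}$ uniformly in the dimension. Every bounded kernel is covered after a finite-rank perturbation. For Sobolev kernels, and densities bounded above and below, we remove the logarithms and obtain the optimal rate $n^{-s/d-1/2}$ for all $0\le s\le\alpha$. In that case the error also stays within a constant of the Monte Carlo error, however small the length-scale.
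\end{abstract}

\section{Introduction}

Our subject is the computation of $I(f)=\int_D f\,\mathrm{d}\nu$ from a limited number of values of $f$, where $\nu$ is a probability measure on $D\subset\R^d$. The \emph{Bayes--Sard cubature} (BSC) of Karvonen, Oates and S\"arkk\"a \cite{KOS} models $f$ as a Gaussian process with kernel $k$ plus an element of a finite-dimensional space $\pi$ that carries a flat prior. Their convergence theorem for Sobolev kernels \cite[Sec.\ 2.5]{KOS} bounds the error at $n$ quasi-uniform nodes by $Cn^{-\alpha/d}\|f\|_{H^\alpha}$.

That bound leaves three matters open. It is a factor $n^{1/2}$ short of what randomised methods can achieve \cite{Bakhvalov,Novak}. It deteriorates with $d$, and does not cover the product kernel used in the high-dimensional experiment of \cite{KOS}. Finally, its constant depends on the kernel, so it does not explain the robustness to short length-scales observed there.

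Later work on kernel cubature at random nodes has largely aimed to recover the worst-case rate. Mahsereci and Karvonen \cite[Thm.\ 5.7]{MK} obtain $n^{-\alpha/d}$ in expectation for length-scales in a fixed compact interval, and Bandoni, Robert and Stoehr \cite{BRS} optimise the sampling density. Closest to us, Belhadji, Bardenet and Chainais \cite{BBC} draw nodes with density proportional to the kernel determinant. Their bound holds for general kernels and again has order $n^{-\alpha/d}$ in the Sobolev case. Sanz-Alonso \cite{SA} shows that a short length-scale obstructs kernel interpolation. The faster randomised rates are attained by other estimators, based on stratification \cite{CG}, random lattices \cite{Ullrich,KKNU} or, for smoothness at most one, linear statistics of determinantal processes \cite{BH,GTG}. Kernel methods have been accelerated by splitting the sample \cite{OGC} and, in the periodic case, by random shifts \cite{Soto}.

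Here we keep the Bayes--Sard weights and change only the nodes. We contribute (i) an oracle inequality for general kernels, with a dimension-free constant, that exhibits the additional factor $n^{-1/2}$; (ii) the optimal randomised exponent for product kernels, uniformly in the dimension under a summability condition; (iii) an extension to every bounded kernel through a finite-rank perturbation; and (iv) for all Sobolev kernels, an inequality without logarithms that is uniform over length-scales in $(0,1]$.

\section{Methods}

We recall the cubature rule, define the random design and then state the main results. All proofs are in the supplementary material.

\subsection{The Bayes--Sard Rule}

Let $\nu$ have no atoms. Let $k$ be a bounded, measurable, strictly positive definite kernel with separable reproducing kernel Hilbert space $H(k)$. Let $\pi$ have a basis $p_1=1,p_2,\dots,p_Q$ of bounded measurable functions that are linearly independent in $L^2(\nu)$. The polynomials of degree at most $m$ are denoted $\Pi_m$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

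For a finite set $X=\{x_i\}$ put $[K_X]_{ij}=k(x_i,x_j)$ and $[P_X]_{ij}=p_j(x_i)$. If $X$ is \emph{unisolvent}, meaning that $P_X$ has rank $Q$, then $f$ has a unique interpolant
\[
s_X(f)=\sum_i c_ik(\cdot,x_i)+p,\qquad p\in\pi,\quad P_X^\top c=0 .
\]
The BSC posterior has mean $\mu_X(f)=I(s_X(f))$ and a variance $\sigma_X^2$. As shown in \cite{KOS}, these are the limits as $\tau\to\infty$ of the mean and variance of standard Bayesian cubature with the kernel $k_\tau=k+\tau\sum_jp_j\otimes p_j$. In particular $|\mu_X(f)-I(f)|\le\sigma_X\|f\|_k$.

On $\cH=H(k)+\pi$ define the seminorm $[v]=\min\{\|u\|_k: v-u\in\pi\}$. For $z>0$ set $\|v\|_z^2=\|v\|_\nu^2+z^{-1}[v]^2$ and
\[
N(z)=\sup_{0\ne v\in\cH}\frac{\|v\|_\infty^2}{\|v\|_z^2},\qquad
J_z(f)=\inf_{v\in\cH}\big\{\|f-v\|_\nu^2+z^{-1}[v]^2\big\}.
\]
The first quantity is the maximal leverage, an effective dimension of the model (cf.\ \cite{Bach}). The second is the penalised residual of the best control variate in $\cH$. It is at most $\operatorname{dist}_{L^2(\nu)}(f,\pi)^2$, and at most $z^{-1}\|f\|_k^2$ if $f\in H(k)$.

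\subsection{A Determinantal Design}

Let $W(X)=\det(K_X)\det(P_X^\top K_X^{-1}P_X)$, which is positive exactly when $X$ is unisolvent.

\begin{definition}[Design]\label{def:design}
The design with activity $z>0$ is the random finite set $X$ with
\[
\E\,\Phi(X)\propto\sum_{r\ge Q}\frac{z^r}{r!}\int_{D^r}(\Phi W)(\{x_1,\dots,x_r\})\,\mathrm{d}\nu^r .
\]
We write $e(f)^2=\E\,|\mu_X(f)-I(f)|^2$ for the mean square error.
\end{definition}

This is the continuous form of the extended L-ensemble of \cite{TBUA}.

\begin{proposition}\label{prop:basic}
For $f\in L^2(\nu)$ and $r\ge Q$ we have $\E[\mu_X(f)\mid \#X=r]=I(f)$. Moreover, $\E\,\#X\le N(z)$ and $\E\,\sigma_X^2\le 1/z$.
\end{proposition}

We do not regard Prop.\ \ref{prop:basic} as new in substance. Unbiasedness of this kind goes back to Ermakov and Zolotukhin \cite{EZ}, and closely related identities appear in \cite{BBC,DWH,FSS}. If a hard budget is needed, one can condition on $\#X\le2\E\,\#X$. This preserves unbiasedness and at most doubles $e(f)^2$.

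\subsection{Convergence Results}

\begin{definition}[Partition of unity]
A \emph{partition of unity} is a finite family of non-negative $\chi_j\in\cH$ with sum one, together with Borel \emph{cells} $A_j$ such that $\chi_j=0$ outside $A_j$. Its \emph{overlap} is the largest number of cells met by one cell, itself included. Its \emph{mesh} is $\max_j\nu(A_j)$. Its \emph{cost} is the least $a$ such that $\|\sum_jc_j\chi_j\|_z^2\le a\sum_jc_j^2$ for all real $c_j$.
\end{definition}

\begin{theorem}[Oracle inequality]\label{thm:main}
For each integer $b\ge1$ there is $C_b\ge3$, depending on $b$ alone, with the following property. Let $z>0$, $n\ge2$ and $\Lambda,\Lambda'\ge1$. Suppose that
\begin{enumerate}
\item[(i)] some partition of unity has overlap at most $b$ and cost at most $1/n$;
\item[(ii)] $N(z/\Lambda)\le n/(C_b\log n)$;
\item[(iii)] some partition of unity has overlap at most $b$, mesh at most $1/(\Lambda n)$ and cost at most $\Lambda'/n$.
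\end{enumerate}
Then $\E\,\#X\le\Lambda n$ and, for every $f\in L^2(\nu)$,
\[
e(f)^2\le C_b\,\Lambda'\Lambda^5\,\frac{J_z(f)}{n}.
\]
\end{theorem}

The hypotheses are norm inequalities, so they can be checked in any equivalent norm. In typical applications $\Lambda$ and $\Lambda'$ are powers of $\log n$. Up to such factors, BSC then does as well as Monte Carlo with the best penalised control variate supplied in advance.

For Sobolev kernels no such factors are needed. To record the length-scale $\ell$, put
\[
\|v\|_{\alpha,\ell}^2=\ell^{-d}\|v\|_{L^2(D)}^2+\ell^{2\alpha-d}\|v\|_{H^\alpha(D)}^2 .
\]

\begin{theorem}[Optimal convergence for Sobolev kernels]\label{thm:sob}
Let $D$ be a bounded Lipschitz domain, let $\nu$ have a density with values in $[1/a,a]$, and let $\pi=\Pi_m$. Suppose that, for a real $\alpha>d/2$ and some $\ell\in(0,1]$, we have $H(k)=H^\alpha(D)$ and $a^{-1}\|\cdot\|_{\alpha,\ell}\le\|\cdot\|_k\le a\|\cdot\|_{\alpha,\ell}$. For $n\ge1$ take $z=n\max\{1,n\ell^d\}^{2\alpha/d-1}$. Then
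\begin{equation}\label{eq:sob}
\E\,\#X\le Cn\qquad\text{and}\qquad e(f)^2\le C\,J_z(f)/n\quad\text{for all } f\in L^2(\nu),
\end{equation}
where $C$ depends only on $D,\alpha,m$ and $a$. In particular, for $0\le s\le\alpha$,
\begin{equation}\label{eq:rate}
e(f)\le Cn^{-1/2}\Big(n^{-s/d}\|f\|_{H^s(D)}+\min\{1,(n\ell^d)^{-\alpha/d}\}\operatorname{dist}_{L^2(\nu)}(f,\pi)\Big).
\end{equation}
\end{theorem}

\begin{remark}
With $\ell=1$ the kernels are exactly those of the Sobolev theorem in \cite{KOS}, and Eqn.\ \ref{eq:rate} gives $e(f)\le Cn^{-s/d-1/2}\|f\|_{H^s}$. No randomised method has a better rate on the unit ball of $H^s$ \cite{Bakhvalov,Novak}. The worst-case rate is retained in mean square, since $\E\,\sigma_X^2\le n^{-2\alpha/d}$. Unlike \cite{KOS}, we need the density to be bounded below.
\end{remark}

\begin{remark}
Mat\'ern kernels of smoothness $\alpha-d/2$ and length-scale $\ell$ satisfy the hypothesis with $a$ independent of $\ell$, by scaling and Stein's extension theorem \cite{Stein}. Hence $e(f)^2\le C\operatorname{Var}_\nu(f)/n$ for every $\ell\in(0,1]$.
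\end{remark}

\section{Examples}

\subsection{Product Kernels in High Dimension}

Let $\nu$ be uniform on $[0,1]^d$, let $\alpha>1/2$ and let $1=\gamma_1\ge\dots\ge\gamma_d>0$. Denote by $H_\gamma^\alpha$ the tensor product of $d$ copies of $H^\alpha(0,1)$, the $i$th having the squared norm $\bar v^2+\gamma_i^{-1}\|v-\bar v\|_{H^\alpha}^2$, where $\bar v=\int_0^1v$. For fixed $d$, a product Mat\'ern kernel of smoothness $\alpha-1/2$ generates this space.

\begin{corollary}[Product kernels]\label{cor:prod}
Suppose that $H(k)=H^\alpha_\gamma$ and $a^{-1}\|\cdot\|_\gamma\le\|\cdot\|_k\le a\|\cdot\|_\gamma$. In each case below, for all large $n$ there is an activity such that $\E\,\#X\le n$ and the bound holds for all $f\in H^\alpha_\gamma$.
\begin{enumerate}
\item[(a)] If $\pi=\Pi_m$, then $e(f)\le C(\log n)^c\,n^{-\alpha-1/2}\|f\|_\gamma$, with $C$ and $c$ independent of $n$ and $f$.
\item[(b)] If $\pi=\Pi_0$, $\sum_i\gamma_i^{1/(2\alpha)}\le a$ and $\varepsilon>0$, then $e(f)\le Cn^{-\alpha-1/2+\varepsilon}\|f\|_\gamma$. Here $C$ and the threshold for $n$ depend only on $\alpha$, $a$ and $\varepsilon$, and not on $d$.
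\end{enumerate}
\end{corollary}

The exponent $\alpha+1/2$ cannot be increased, even for integrands that depend on $x_1$ alone.

\subsection{Arbitrary Kernels}

Analytic kernels, such as the Gaussian, admit no fine partition of unity. A perturbation that acts like the customary diagonal jitter supplies one.

\begin{corollary}[Arbitrary kernels]\label{cor:any}
Let $n\ge2$, put $\Lambda=8C_1\log n$ with $C_1$ from Thm.\ \ref{thm:main}, and suppose that $N(z)\le n/\Lambda$. Split $D$ into finitely many disjoint sets $A_j$ of measure at most $1/(\Lambda n)$, and use the kernel
\[
k'=k+\frac{2n}{z}\sum_j\one_{A_j}\otimes\one_{A_j}
\]
for both the design and the weights. Then $\E\,\#X\le5n$ and $e(f)^2\le C(\log n)^5J_z(f)/n$ for all $f\in L^2(\nu)$. Here $N$ and $J_z$ refer to $k$, and $C$ is an absolute constant.
\end{corollary}

\subsection{On Choosing the Nodes Independently}

Thm.\ \ref{thm:sob} fails for nodes drawn independently from $\nu$. Take $\pi=\Pi_0$ and $k(x,y)=\varphi(x)\varphi(y)k_\ell(x,y)$, where $k_\ell$ is Mat\'ern and $\varphi$ is smooth, positive and non-constant on $\overline D$. The hypothesis holds uniformly in $\ell$. At fixed nodes, however, the weights tend to $\varphi(x_i)^{-2}/\sum_j\varphi(x_j)^{-2}$ as $\ell\to0$. At independent nodes this limiting rule converges to $I(f\varphi^{-2})/I(\varphi^{-2})$, which in general differs from $I(f)$.

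\section{Conclusion}

At determinantal nodes the Bayes--Sard posterior mean is unbiased and attains the optimal randomised exponent for both isotropic and product Sobolev kernels. The guarantees are in mean square for each fixed integrand, and the kernel must be chosen before the nodes are drawn. We have not analysed the cost of drawing them. We also do not know whether the lower bound on the density can be dropped from Thm.\ \ref{thm:sob}, or which power of the logarithm is correct in Cor.\ \ref{cor:prod}.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Results in the Main Text}

We split the error into terms that have mean zero given the nodes outside one cell. An exact identity for pairs of cells, analogous to the Skorokhod isometry for Poisson processes, then bounds the sum of their covariances.

\subsection{Results on the Design}

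We work with a proper prior and let $\tau\to\infty$ at the end. Fix $n\ge1$, $z$, $\tau$ and a Borel function $f\in L^2(\nu)$. Put $\kappa=(z/n)k_\tau$ and $\lambda=n\nu$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H(\kappa)=\cH$, and let $\|v\|_*^2=\|v\|^2+\|v\|_\lambda^2$. As $\tau\to\infty$, $\|v\|^2$ decreases to $(n/z)[v]^2$, so $\|v\|_*^2$ decreases to $n\|v\|_z^2$.

For a finite set $Y$, let $\kappa[Y]$ be the kernel matrix and $h_Y$ the interpolant of $f$ of least norm. Put $g_Y=f-h_Y$ and $q(Y)=\|h_Y\|^2$. Let $\kappa_Y$ be the reproducing kernel of $\{v:v|_Y=0\}$, let $T_{Y,A}$ be its integral operator on $L^2(A,\lambda)$, and let $Z_A(Y)=\det(1+T_{Y,A})$. Set
\[
\oint_A\Phi(S)\,\mathrm{d}S=\sum_{r\ge0}\frac1{r!}\int_{A^r}\Phi(\{x_1,\dots,x_r\})\,\mathrm{d}\lambda^r .
\]
This integral factorises over disjoint sets. Unless stated otherwise, $X$ now has density proportional to $\det\kappa[X]$ with respect to $\oint_D$. We abbreviate $q=q(X)$ and $\Delta_A=q(X)-q(X\setminus A)$.

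Three published facts are used.
\begin{enumerate}
\item[(F1)] Let $\kappa'=\sum_i\phi_i\otimes\phi_i$ with $\sum_i\|\phi_i\|_\lambda^2<\infty$, and let $T$ be its integral operator. Then $\oint\det\kappa'[S]\,\mathrm{d}S=\det(1+T)$, and the normalised law is determinantal with correlation operator $T(1+T)^{-1}$ \cite{Macchi,ST}.
\item[(F2)] If two trace-class correlation operators satisfy $K_1\preceq K_2$, then every increasing event is at least as likely under $K_2$ as under $K_1$ \cite{Goldman,Lyons}.
\item[(F3)] Let $G_i$ be finitely many independent, centred, self-adjoint random operators on a separable Hilbert space. Suppose that $\|G_i\|\le1/\beta$ and that $\sum_i\E G_i^2$ has norm at most $1/\beta$ and trace at most $n/\beta$. Then $\PP(\|\sum_iG_i\|>\eta)\le Cn\mathrm{e}^{-c\eta^2\beta}$ for $0<\eta\le1$, with absolute constants \cite{Minsker}.
\end{enumerate}

By Schur complements, given $X\setminus A=Y$ the set $S=X\cap A$ has density $\det\kappa_Y[S]/Z_A(Y)$, and $\Delta_A=(g_Y)_S^\top\kappa_Y[S]^{-1}(g_Y)_S$. Here a subscript $S$ denotes the vector of values on $S$.

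\begin{lemma}\label{lem:id}
With this notation and $T=T_{Y,A}$, the following hold.
\begin{enumerate}
\item[(a)] For $\phi,\psi\in L^2(A,\lambda)$, $\E[\phi_S^\top\kappa_Y[S]^{-1}\psi_S\mid Y]=\langle\phi,(1+T)^{-1}\psi\rangle_\lambda$. In particular
\[
\E[\Delta_A\mid Y]=\min_{v|_Y=0}\Big\{\|v\|^2+\int_A(g_Y-v)^2\,\mathrm{d}\lambda\Big\}.
\]
\item[(b)] If $0\le\varphi\le t$ with $t\ge1$, and $\Phi=\prod_{x\in S}\varphi(x)$, then $\E[\Phi\Delta_A\mid Y]\le t\,\E[\Phi\mid Y]\,\E[\Delta_A\mid Y]$.
\item[(c)] For a decreasing event $\cB$, $\E[\one_\cB\,\#X\,q]\le C(1+\E\,\#X)\,\PP(\cB)^{1/2}\,\E q$.
\item[(d)] For $\Phi\ge0$, $\E\sum_{x\in X}\Phi(x,X\setminus\{x\})=\E\int\Phi(x,X)\kappa_X(x,x)\,\mathrm{d}\lambda(x)$. The intensity of $X$ with respect to $\lambda$ is $\sup_vv(x)^2/\|v\|_*^2\le N(z)/n$.
\item[(e)] If $\chi\in\cH$ vanishes outside $A$, then $F_\chi(X)=\langle h_X,\chi\rangle-\int\chi g_X\,\mathrm{d}\lambda$ satisfies $\E[F_\chi\mid Y]=0$ for every $Y$.
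\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply (F1) to $\kappa_Y+\phi\otimes\phi$, use the rank-one determinant formula on both sides, and polarise. The minimum is the usual value of a ridge regression problem.

(b) Weighting by $\Phi$ replaces $\lambda$ by $\varphi\lambda$. This multiplies the minimum in (a) by at most $t$.

(c) The law for $\kappa+f\otimes f$ has density $(1+q)/(1+\E q)$ with respect to that for $\kappa$. Since $T\mapsto T(1+T)^{-1}$ is operator monotone, (F2) gives $\E[\one_\cB q]\le\PP(\cB)\E q$. By (F1), $\E\,t^{\#X}\le\exp((t-1)\E\,\#X)$. Taking $\log t=1/(1+\E\,\#X)$ in (b) therefore gives $\E[(\#X)^2q]\le C(1+\E\,\#X)^2\E q$. Now use Cauchy--Schwarz.

(d) The first claim follows from $\det\kappa[X\cup\{x\}]=\det\kappa[X]\,\kappa_X(x,x)$. By (a) with $A=D$, the intensity $\E\,\kappa_X(x,x)$ equals $\kappa(x,x)-\langle\kappa(\cdot,x),(1+T)^{-1}\kappa(\cdot,x)\rangle_\lambda$. By Woodbury's identity this is the diagonal of the reproducing kernel for $\|\cdot\|_*$.

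(e) Since $\chi|_Y=0$ and $h_X=h_Y+\kappa_Y(\cdot,S)\kappa_Y[S]^{-1}(g_Y)_S$, we have
\[
F_\chi=((1+T)\chi)_S^\top\kappa_Y[S]^{-1}(g_Y)_S-\langle\chi,g_Y\rangle_\lambda .
\]
This has conditional mean zero by (a).
\end{proof}

\paragraph{The flat limit.}
The function $\tau^{-Q}\det k_\tau[X]=\det(K_X)\det(\tau^{-1}+P_X^\top K_X^{-1}P_X)$ decreases to $W(X)$. So the density of $X$ converges pointwise to that of Def.\ \ref{def:design}. Let $F$ denote $F_\chi$ for $\chi\equiv1$. For unisolvent $X$ we have $F\to n(\mu_X(f)-I(f))$, because $\|1\|\to0$. Also $\E q\to nJ_z(f)$ by Lemma \ref{lem:id}(a). Fatou's lemma thus gives
\begin{equation}\label{eq:reduce}
\E F^2\le K\,\E q\ \text{ for all large }\tau\quad\Longrightarrow\quad e(f)^2\le KJ_z(f)/n .
\end{equation}

\begin{proof}[Proof of Prop.\ \ref{prop:basic}]
For $X^+=\{x_1,\dots,x_{r+1}\}$ let $a_i=W(X^+)c_i$, where the $c_i$ are the kernel coefficients of $s_{X^+}(f)$. Put $a_i=0$ if $X^+$ is not unisolvent. By Cramer's rule each $a_i$ is $\nu^{r+1}$-integrable. Their sum is zero because $1\in\pi$, so by symmetry each has integral zero.

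Let $X=X^+\setminus\{x_{r+1}\}$. If $X$ is unisolvent, a Schur complement gives $a_{r+1}=W(X)(f-s_X(f))(x_{r+1})$. Otherwise some non-zero $p\in\pi$ vanishes on $X$, and either $W(X^+)=0$ or the side condition forces $c_{r+1}=0$. Integrating first over $x_{r+1}$ gives $\int W(X)(I(f)-\mu_X(f))\,\mathrm{d}\nu^r=0$.

For finite $\tau$, Lemma \ref{lem:id}(d) gives $\E\,\#X\le N(z)$. By Lemma \ref{lem:id}(a) the expected posterior variance for $k_\tau$ is $(zn)^{-1}\langle1,T(1+T)^{-1}1\rangle_\lambda\le1/z$, where $T=T_{\emptyset,D}$. Both bounds pass to the limit by Fatou's lemma.
\end{proof}

\subsection{A Sampling Inequality and a Variance Inequality}

Maxima over empty sets are taken to be zero.

\begin{lemma}\label{lem:samp}
Let $(\psi_j)$ be a partition of unity with cells $B_j$, overlap at most $b$, and $\|\sum c_j\psi_j\|_*^2\le a\sum c_j^2$, where $a\ge1$. Let $V$ be a separable Hilbert space of measurable functions with $\|v\|_\lambda\le\|v\|_V$ and $\|v\|_\infty^2\le\|v\|_V^2/\beta$. Then, with probability at least $1-Cn\mathrm{e}^{-c\beta}$, the set $Y=X$ satisfies
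\[
\|v\|_\lambda^2\le\tfrac12\|v\|_V^2+ab\sum_j\max_{Y\cap B_j}v^2\qquad\text{for all }v\in V.
\]
If $(A_l)$ are cells with overlap at most $b$ and $\lambda(A_l)\le1$, the same holds simultaneously for all $Y$ obtained from $X$ by deleting three of these cells. The constants depend only on $a$ and $b$.
\end{lemma}

\begin{proof}
We may assume $\beta\ge1$. Divide the indices into at most $b$ classes, each having disjoint cells $B_j$, and fix a class $\mathcal C$. The correlation operator of $X$ has the quadratic form
\[
\phi\mapsto\sup_v\frac{\langle\phi,v\rangle_\lambda^2}{\|v\|_*^2}\ge\frac1a\sum_{j\in\mathcal C}\langle\phi,\psi_j\rangle_\lambda^2 .
\]
The determinantal process for the right-hand side places, independently for each $j\in\mathcal C$, at most one point $y_j\in B_j$, with sub-probability density $\psi_j^2/a$.

Let $\eta=1/(4ab^2)$. Apply (F3) to the centred versions of the operators on $V$ with quadratic forms $v(y_j)^2$, taken as zero if $y_j$ is absent. Outside an event of probability $Cn\mathrm{e}^{-c\beta}$,
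\[
\sum_{j\in\mathcal C}v(y_j)^2\ge\frac1a\int\sum_{j\in\mathcal C}\psi_j^2v^2\,\mathrm{d}\lambda-\eta\|v\|_V^2\qquad\text{for all }v .
\]
The probability that some $A_l$ contains at least $r=\lceil\eta\beta/3\rceil$ of the $y_j$ is at most $\sum_l\lambda(A_l)^r/r!\le bn/r!$. If none does, deleting three cells lowers the left side by at most $\eta\|v\|_V^2$.

Replace $v(y_j)^2$ by $\max_{Y\cap B_j}v^2$ and $\eta$ by $2\eta$. The resulting event is increasing, so (F2) transfers it to $X$. Sum over the classes and use $\sum_j\psi_j^2\ge1/b$.
\end{proof}

Given cells $A_j$, write $X^j=X\setminus A_j$, $X^{jl}=X\setminus(A_j\cup A_l)$, $\Delta_j=\Delta_{A_j}$ and $Z_j=Z_{A_j}$.

\begin{proposition}\label{prop:var}
Let $(\chi_j)$ be a partition of unity with cells $A_j$, overlap at most $b$, and $\|\sum c_j\chi_j\|_*^2\le a\sum c_j^2$, where $a\ge1$. Let $\cS$ be a family of finite sets that is closed under adding points. Let $\omega_j\colon\cS\to[1,\infty)$ be non-increasing under inclusion, and suppose that for $Y\in\cS$
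\begin{equation}\label{eq:weights}
Z_j(Y)\le\omega_j(Y),\qquad\sum_j\frac1{\omega_j(Y)}\int_{A_j}v^2\,\mathrm{d}\lambda\le\|v\|^2\quad\text{if }v|_Y=0 .
\end{equation}
Put $\hat\omega_j=\max\{\omega_j(X^{jl}):l\text{ is such that }X^{jl}\in\cS\}$. Let $\cB$ be the event that deleting at most three cells from $X$ can give a set outside $\cS$. Then, with $C$ depending only on $b$,
\[
\E F^2\le Ca\Big(\sum_j\E[\hat\omega_j^4\Delta_j]+n(1+\E\,\#X)\,\PP(\cB)^{1/2}\,\E q\Big).
\]
\end{proposition}

\begin{proof}
Let $F_j=F_{\chi_j}$, so that $F^2=\sum_{j,l}F_jF_l$. Each $F_j^2$ is bounded by a multiple of $1+q$, which justifies the integrations below. By duality, $\sum_j\langle v,\chi_j\rangle^2\le a\|v\|^2$.

\emph{Step 1: pairs with $X^{jl}\notin\cS$.} Let $\cB'\subset\cB$ be the event that such a pair exists. Since $\langle h_X,\chi_j\rangle=0$ unless $X$ meets $A_j$,
\[
\Big(\sum_j|F_j|\Big)^2\le2ab\,\#X\,q+2n\|g_X\|_\lambda^2 .
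\]
We have $g_X(x)^2=\kappa_X(x,x)(q(X\cup\{x\})-q(X))$, and $X\setminus\{x\}\in\cB'$ implies $X\in\cB$. So Lemma \ref{lem:id}(d) gives $\E[\one_{\cB'}\|g_X\|_\lambda^2]\le\E[\one_\cB\#X\,q]$. By Lemma \ref{lem:id}(c), these pairs contribute at most the last term of the claim.

\emph{Step 2: the effect of deleting a cell.} Put $r_j=\#(X\cap A_j)$ and
\[
D_{jl}=F_l(X)-F_l(X^j),\qquad\theta_{jl}=\int_{A_l}(\kappa_{X^j}-\kappa_X)(x,x)\,\mathrm{d}\lambda .
\]
The function $v_j=h_X-h_{X^j}$ vanishes on $X^j$ and has $\|v_j\|^2=\Delta_j$. Moreover $D_{jl}=\langle v_j,\chi_l\rangle+\langle v_j,\chi_l\rangle_\lambda$ and $\|\chi_l\|_\lambda^2\le a$. The integrand of $\theta_{jl}$ is the sum of the squares of $r_j$ orthonormal functions that vanish on $X^j$. Hence, if $X^j\in\cS$, Eqn.\ \ref{eq:weights} gives
\begin{equation}\label{eq:rows}
\sum_l\frac{D_{jl}^2}{\omega_l(X^j)}\le4a\Delta_j,\qquad\sum_l\frac{\theta_{jl}}{\omega_l(X^j)}\le r_j .
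\end{equation}

\emph{Step 3: two disjoint cells.} Suppose $A_j\cap A_l=\emptyset$ and condition on $X^{jl}=Y\in\cS$. Let $S=X\cap A_j$ and $U=X\cap A_l$. Their unnormalised density is $w=\det\kappa_Y[S\cup U]$, and by Fischer's inequality
\[
w^*=\det\kappa_Y[S]\det\kappa_Y[U]-w\ge0 .
\]
Put $\phi(S)=F_j(Y\cup S)$ and $\psi(U)=F_l(Y\cup U)$. Then
\[
F_jF_l=D_{lj}D_{jl}+\phi F_l+F_j\psi-\phi\psi .
\]
By Lemma \ref{lem:id}(e), the two middle terms integrate to zero against $w$. For the same reason $\phi\psi$ integrates to zero against $w+w^*$. Therefore
\begin{equation}\label{eq:pair}
\oint\!\!\oint wF_jF_l=\oint\!\!\oint\big(wD_{lj}D_{jl}+w^*\phi\psi\big).
\end{equation}
Furthermore,
\[
\oint_{A_l}w^*\,\mathrm{d}U=Z_l(Y)-Z_l(Y\cup S)\le Z_l(Y)\log\frac{Z_l(Y)}{Z_l(Y\cup S)}\le Z_l(Y)\,\theta_{jl}(Y\cup S).
\]
The last step holds because $T_{Y,A_l}\succeq T_{Y\cup S,A_l}$ and $\log(1+\cdot)$ is 1-Lipschitz on $[0,\infty)$. Thus $\oint\!\oint w^*\phi^2$ is bounded by the $U=\emptyset$ part of $\oint\!\oint wF_j^2Z_l(Y)\theta_{jl}$, and hence by the whole of it.

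Apply $2xy\le tx^2+y^2/t$ to both products on the right of Eqn.\ \ref{eq:pair}, with $t=(\omega_j(Y)/\omega_l(Y))^2$. Using $Z_l(Y)\le\omega_l(Y)$ and $\omega_l(Y)\ge\omega_l(X^j)$, we get
\[
\E[F_jF_l\mid Y]\le\tfrac12\E[M_{jl}+M_{lj}\mid Y],\qquad M_{jl}=\hat\omega_j^2\,\frac{D_{jl}^2+F_j^2\theta_{jl}}{\omega_l(X^j)} .
\]

\emph{Step 4: summation.} For intersecting cells use $2F_jF_l\le F_j^2+F_l^2$. By Eqn.\ \ref{eq:rows}, all pairs with $X^{jl}\in\cS$ together contribute at most
\[
\sum_j\E\big[\hat\omega_j^2\,(4a\Delta_j+b\,2^{r_j}F_j^2)\big].
\]
The weight $\hat\omega_j$ is a function of $X^j$, and vanishes unless $X^j\in\cS$. Condition on such an $X^j$. Lemma \ref{lem:id}(e) gives $F_j=D_{jj}-\E[D_{jj}\mid X^j]$, and Eqn.\ \ref{eq:rows} gives $D_{jj}^2\le4a\hat\omega_j\Delta_j$. With $T=T_{X^j,A_j}$ we also have
\[
\E[2^{r_j}\mid X^j]=\frac{\det(1+2T)}{\det(1+T)}\le Z_j(X^j)\le\hat\omega_j .
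\]
Lemma \ref{lem:id}(b) now yields $\E[2^{r_j}F_j^2\mid X^j]\le24a\hat\omega_j^2\,\E[\Delta_j\mid X^j]$, which completes the proof.
\end{proof}

\subsection{Proof of Thm.\ \ref{thm:main}}

Here constants depend only on $b$. Clearly $N(z)\le\Lambda N(z/\Lambda)\le\Lambda n$. So $\E\,\#X\le\Lambda n$, and the intensity of $X$ is at most $\Lambda$. Both partitions are finite, so for large $\tau$ the one in (i) satisfies the hypothesis of Lemma \ref{lem:samp} with $a=2$, and the one in (iii) satisfies that of Prop.\ \ref{prop:var} with $a=2\Lambda'$. The cells of the latter have $\lambda(A_j)\le1/\Lambda$.

Take $V=\cH$ with $\|v\|_V^2=\|v\|_\lambda^2+\Lambda\|v\|^2$. By (ii), $\|v\|_\infty^2\le\|v\|_V^2/\beta$ with $\beta=C_b\log n\ge2$. Let $\cS$ consist of the sets $Y$ for which
\begin{equation}\label{eq:samp}
\|v\|_\lambda^2\le\Lambda\|v\|^2+4b^2\sum_{y\in Y}v(y)^2\qquad\text{for all }v\in\cH .
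\end{equation}
If $C_b$ is large, Lemma \ref{lem:samp} gives $\PP(\cB)\le Cn^{-4}$.

For $Y\in\cS$ and $v|_Y=0$ we have $\|v\|_\lambda^2\le\Lambda\|v\|^2$, and therefore $\|v\|_\infty^2\le\Lambda\|v\|^2$. So $T_{Y,A_j}$ has trace at most one and $Z_j(Y)\le3$. Thus Eqn.\ \ref{eq:weights} holds with $\omega_j=3b\Lambda$, and Prop.\ \ref{prop:var} gives
\[
\E F^2\le C\Lambda'\Big(\Lambda^4\sum_j\E[\one_\cS(X^j)\Delta_j]+\Lambda\,\E q\Big).
\]
By Lemma \ref{lem:id}(a), $\E[\Delta_j\mid X^j]\le\int_{A_j}g_{X^j}^2\,\mathrm{d}\lambda$. Given $X^j\in\cS$, the event $X=X^j$ has probability $1/Z_j(X^j)\ge1/3$. Hence the sum above is at most $3b\,\E[\one_\cS(X)\|g_X\|_\lambda^2]$.

Choose $v_0$ with $\E q=\|v_0\|^2+\|f-v_0\|_\lambda^2$. Write $g_X=(f-v_0)+(v_0-h_X)$ and apply Eqn.\ \ref{eq:samp} to the second term. This gives
\[
\E[\one_\cS(X)\|g_X\|_\lambda^2]\le2\|f-v_0\|_\lambda^2+4\Lambda(\|v_0\|^2+\E q)+8b^2\,\E\sum_{x\in X}(f-v_0)(x)^2\le C\Lambda\,\E q,
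\]
where the last step uses the bound on the intensity. So $\E F^2\le C\Lambda'\Lambda^5\E q$, and Eqn.\ \ref{eq:reduce} finishes the proof. \qed

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Cor.\ \ref{cor:prod}]
Put $\theta_0=1/(2\alpha)$ and let $\theta_0<\theta\le1$. Take an orthogonal basis $(e_i)$ of the mean-zero part of $H^\alpha(0,1)$ that is orthonormal in $L^2$, and set $\xi_i=\|e_i\|_{H^\alpha}^{-2}\le1$. Apply the Gagliardo--Nirenberg inequality $\|v\|_\infty\le C\|v\|_{L^2}^{1-\theta_0}\|v\|_{H^\alpha}^{\theta_0}$ on the span of $\{e_i:\xi_i\ge1/y\}$. This gives $\sum_{\xi_i\ge1/y}e_i(x)^2\le Cy^{\theta_0}$, and dyadic summation gives $\sum_i\xi_i^\theta e_i(x)^2\le C/(\theta-\theta_0)$.

Expand $v\in H_\gamma^\alpha$ in the tensor basis. Cauchy--Schwarz and $t/(1+t)\le t^\theta$ yield
\[
\|v\|_\infty^2\le\Theta y^\theta\big(\|v\|_\nu^2+y^{-1}\|v\|_\gamma^2\big),\qquad\Theta=\prod_{i=1}^d\Big(1+\frac{C\gamma_i^\theta}{\theta-\theta_0}\Big).
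\]
Since $\|\cdot\|_\nu\le\|\cdot\|_\gamma$ and the two norms are equivalent on $\pi$, we have $\|v\|_\gamma\le C([v]+\|v\|_\nu)$. On $\Pi_0$ they coincide, so in case (b) this constant is independent of $d$. Hence $N(y)\le C\Theta y^\theta$ for $y\ge1$.

Let $\chi\ge0$ be smooth and supported in $(-1,1)$, with integer translates summing to one. The functions $\chi(Mx_1-j)$, $0\le j\le M$, form a partition of unity with overlap at most $3$, mesh at most $2/M$ and, by scaling, cost at most $C(M^{-1}+z^{-1}M^{2\alpha-1})$.

Take $z=M^{2\alpha}$. Then hypothesis (i) of Thm.\ \ref{thm:main} holds with $M/C'$ in place of $n$, for a constant $C'\ge1$. Hypothesis (ii) holds for large $M$ with
\[
\Lambda=(C''\Theta M^{2\alpha\theta-1}\log M)^{1/\theta}.
\]
Using $\lceil2\Lambda M\rceil$ in place of $M$ in the partition gives (iii) with $\Lambda'=C\Lambda^{2\alpha-1}$. Therefore
\[
\E\,\#X\le\Lambda M,\qquad e(f)^2\le C\Lambda^{2\alpha+4}M^{-2\alpha-1}\|f\|_\gamma^2 .
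\]
For (a) take $\theta=\theta_0+1/\log M$, so that $\Lambda$ is bounded by a power of $\log M$. For (b) fix $\theta$ close to $\theta_0$. Then $\Theta\le\exp(Ca/(\theta-\theta_0))$, and $\Lambda$ is at most a dimension-free constant times an arbitrarily small power of $M$. In both cases let $M$ be the largest integer with $\Lambda M\le n$.
\end{proof}

\begin{proof}[Proof of Cor.\ \ref{cor:any}]
For $k'$, the indicators $\one_{A_j}$ form a partition of unity with overlap one and cost at most $1/(\Lambda n)+1/(2n)\le1/n$. This gives (i), and (iii) with $\Lambda'=1$.

Let norms of $v$ refer to $k'$ and norms of $u$ to $k$. Decompose $v=u+\sum_jc_j\one_{A_j}$ so that $[v]^2=[u]^2+\frac z{2n}\sum_jc_j^2$. Then $\|u\|_z^2\le2\|v\|_z^2$ and $\sum_jc_j^2\le(2n/t)\|v\|_{z/t}^2$. So for $t\ge1$ the maximal leverage of $k'$ at $z/t$ is at most $4N(z)+4n/t$. The choice $t=\Lambda$ gives (ii), and $t=1$ gives $\E\,\#X\le5n$. Finally, passing from $k$ to $k'$ does not increase $J_z$.
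\end{proof}

\subsection{Proof of Thm.\ \ref{thm:sob}}

We replace the constant weights used above by powers of the local size of the gaps in the design. Local radii of this kind serve to remove logarithms from worst-case bounds in \cite{KS}. Constants now depend only on $D,\alpha,m$ and $a$.

\emph{Step 1: scaling.} Let $\delta=\min\{\ell,n^{-1/d}\}$, so that $z=n(\ell/\delta)^{2\alpha-d}$. Dilate space by $L=1/\delta$ and put $\Omega=LD$. Then $\lambda$ has density comparable to $n\delta^d\le1$. Call the case $L^d=n$ \emph{resolved} and the case $\delta=\ell<n^{-1/d}$ \emph{unresolved}.

We use Sobolev--Slobodeckij norms, and $|\cdot|_\alpha$ is the seminorm of top order. The hypothesis on $k$ gives $\|u|_\Omega\|\le C\|u\|_{H^\alpha(\R^d)}$. Conversely, split $v\in\cH$ optimally between $H(k)$ and $\pi$, and apply Stein's extension operator for $D$ to the first part. That operator is bounded on both $L^2$ and $H^\alpha$, so we obtain a linear extension
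\[
\tilde v=u+p,\qquad p\in\pi,\qquad|u|_{\alpha,\R^d}+(\delta/\ell)^\alpha\|u\|_{L^2(\R^d)}\le C\|v\| .
\]
In particular $\|u\|_{H^\alpha}\le C\|v\|$ in the unresolved case, and $\|u\|_{H^\alpha}\le CL^\alpha\|v\|$ in the resolved case.

If at most $r$ of the supports of some functions $u_i$ contain any one point, then pointwise Cauchy--Schwarz gives
\begin{equation}\label{eq:synth}
\Big\|\sum_iu_i\Big\|_{H^\alpha}^2\le2r\sum_i\|u_i\|_{H^\alpha}^2 .
\end{equation}
Write $B(j,R)=j+(-R,R)^d$. The cells are the non-empty sets $A_j=\Omega\cap B(j,1)$, $j\in\mathbb Z^d$, and the $\chi_j$ are the translates of one smooth bump, with sum one. By Eqn.\ \ref{eq:synth}, $\|\sum c_j\chi_j\|_*^2\le C\sum c_j^2$. Since $D$ is Lipschitz, $\Omega\cap B(x,R)$ contains a cube of side $cR$ whenever $x\in\Omega$ and $R\le L$.

\emph{Step 2: the polynomial part.} Let $\Omega^*$ be a cube of side $CL$ that contains every $B(j,2L)$. By scaling, $n\sup_{\Omega^*}p^2\le C\|p\|_\lambda^2$ on $\pi$. Hence, if $t\ge\|v\|$ and $\|p\|_\lambda\le C(\|u\|_{H^\alpha}+t)$, then
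\begin{equation}\label{eq:poly}
\begin{aligned}
&\text{unresolved:}&&\|v\|_\lambda\le Ct,\quad\|\tilde v\|_{H^\alpha(B(j,R))}\le CR^{d/2}t\quad(1\le R\le2L);\\
&\text{resolved:}&&|\tilde v|_{\alpha,\Omega^*}\le Ct,\quad\|\tilde v\|_{H^\alpha(\Omega^*)}\le CL^\alpha t .
\end{aligned}
\end{equation}
This applies to every $v$ with $t=\|v\|_*$. On cubes of unit size, the Bramble--Hilbert lemma \cite{DS} and Sobolev embedding then give $\|v\|_\infty\le C\|v\|_*$. So $\E\,\#X\le Cn$ by Lemma \ref{lem:id}(d), and this bound passes to the flat limit. For bounded $n$, Eqn.\ \ref{eq:sob} now follows from Prop.\ \ref{prop:var} with $\cS=\emptyset$. We assume from here on that $n$ is large.

Let $\cS_c$ be the family of sets $Y$ with $\|p\|_\lambda^2\le c\sum_j\max_{Y\cap A_j}p^2$ for all $p\in\pi$. Apply Lemma \ref{lem:samp} to $V=(\pi,\|\cdot\|_\lambda)$, with $\beta$ proportional to $n$. This gives $c_1$ such that $\PP(X\notin\cS_{c_1})\le C\mathrm{e}^{-cn}$. Put $\cS=\cS_{2c_1}$.

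Each maximum is at most $C\|p\|_\lambda^2/n$. So there is $c_2>0$ such that a set in $\cS_{c_1}$ stays in $\cS$ after deletion of any region that meets at most $c_2n$ cells. In particular $\PP(\cB)\le C\mathrm{e}^{-cn}$. If $v$ vanishes on $Y\in\cS$, then $p=-u$ on $Y$ and
\[
\|p\|_\lambda^2\le C\sum_j\sup_{A_j}u^2\le C\|u\|_{H^\alpha}^2 .
\]
For such $v$, Eqn.\ \ref{eq:poly} therefore holds with $t=\|v\|$.

\emph{Step 3: local radii.} Divide $B(j,R)$ into $r^d$ congruent open cubes. Call $Y$ \emph{$r$-full at $(j,R)$} if it meets each of these cubes that lies in $\Omega$. In the unresolved case, and whenever $R>L$, every set is declared $r$-full.

Fix a large integer $r_0$, and consider the resolved case with $5r_0\le R\le L$. An $r_0$-full set comes within $CR/r_0$ of every point of a subcube of side $cR$. By Markov's inequality, the supremum on $B(j,R)$ of a polynomial of degree less than $\alpha$ is then at most $C$ times its maximum on $Y\cap B(j,R)$. The Bramble--Hilbert lemma and scaling give the standard zeros estimate (cf.\ \cite{NWW})
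\begin{equation}\label{eq:zeros}
\|\tilde v\|_{H^\alpha(B(j,R))}\le CR^\alpha|\tilde v|_{\alpha,B(j,R)}\qquad\text{if }v|_Y=0 .
\end{equation}
Combine this with Eqn.\ \ref{eq:poly}. In all cases, if $Y\in\cS$ is $r_0$-full at $(j,R)$ and $5r_0\le R\le2L$, then
\begin{equation}\label{eq:zeros2}
\|\tilde v\|_{H^\alpha(B(j,R))}\le CR^\alpha\|v\|\qquad\text{if }v|_Y=0 .
\end{equation}

Let $R_j(Y)\le2L$ be the least $R\in\{5r_02^i:i\ge0\}$ such that $Y$ is $r_0$-full at $(j,R)$. It is non-increasing in $Y$. For $Y\in\cS$ and $v|_Y=0$,
\begin{equation}\label{eq:wsum}
\sum_jR_j^{-2\alpha-d-1}\int_{A_j}v^2\,\mathrm{d}\lambda\le C\|v\|^2 .
\end{equation}
Indeed, Eqn.\ \ref{eq:poly} covers the unresolved case and the terms with $R_j>L$. By Eqn.\ \ref{eq:zeros}, the terms with $R_j=R\le L$ sum to at most $CR^{-1}|\tilde v|_{\alpha,\Omega^*}^2$, and this is summable over dyadic $R$.

By Eqn.\ \ref{eq:wsum}, all eigenvalues of $T_{Y,A_j}$ are at most $CR_j^{2\alpha+d+1}$. If $\tilde v$ is also orthogonal to $\Pi_{\lceil\alpha\rceil}$ in $L^2(B(j,1))$, then $\sup_{A_j}|v|\le C|\tilde v|_{\alpha,B(j,1)}\le C\|v\|$. So $T_{Y,A_j}$ is the sum of a positive operator of bounded rank and one of bounded trace. Hence $Z_j(Y)$ is bounded by a constant times a fixed power of $R_j$. Thus Eqn.\ \ref{eq:weights} holds with $\omega_j=CR_j^K$ for a constant $K$. By Prop.\ \ref{prop:var} and Eqn.\ \ref{eq:reduce}, Eqn.\ \ref{eq:sob} will follow from
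\begin{equation}\label{eq:goal}
\sum_j\E[\hat R_j^{4K}\Delta_j]\le C\,\E q,\qquad\hat R_j=\max_lR_j(X^{jl}).
\end{equation}

\emph{Step 4: large gaps.} For $R\ge5r_0$, let $G(j,R)$ be the event that $X$ is not $5r_0$-full at $(j,R)$. It can occur only in the resolved case. It means that $X$ misses one of boundedly many cubes $H\subset\Omega\cap B(j,R)$ of side $2R/(5r_0)$.

Such a cube supports $cR^d$ disjoint translates of a fixed bump. On their span $\|v\|_\lambda^2\ge c\|v\|^2$, by Eqn.\ \ref{eq:synth}. So $T_{X\setminus H,H}$ has $cR^d$ eigenvalues of size at least $c$, and
\[
\PP(X\cap H=\emptyset\mid X\setminus H)=1/Z_H(X\setminus H)\le\mathrm{e}^{-cR^d}.
\]
Lemma \ref{lem:id}(b), with $A=\Omega\cap B(j,R)$ and $\varphi=\one_{A\setminus H}$, now gives
\begin{equation}\label{eq:hole}
\E[\one_{G(j,R)}\Delta_{B(j,R)}]\le C\mathrm{e}^{-cR^d}\,\E\Delta_{B(j,R)} .
\end{equation}
Outside $G(j,R)$, the set $X$ stays $r_0$-full at $(j,R)$ after deletion of any two open cubes of side at most $2R/(5r_0)$. This is because each of the coarser cubes consists of five layers of finer ones, and the deleted cubes meet at most four layers.

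\emph{Step 5: a recursion over scales.} Let $\Sigma(\rho)=\sum_j\E\Delta_{B(j,\rho)}$. We claim that for $\rho\ge1$
\begin{equation}\label{eq:rec}
\Sigma(\rho)\le C\rho^{2\alpha+d}\,\E q+C\mathrm{e}^{-c\rho^d}\,\Sigma(5r_0\rho).
\end{equation}
Always $\sum_j\Delta_{B(j,\rho)}\le C\rho^d\,\#X\,q$. So Lemma \ref{lem:id}(c) gives $\Sigma(\rho)\le C\rho^dn\,\E q$. Since $2\alpha>d$, this proves Eqn.\ \ref{eq:rec} for $\rho\ge c_3n^{1/d}$, for any fixed $c_3>0$. The same lemma shows that the event $X\notin\cS_{c_1}$ contributes at most $C\rho^d\E q$ to $\Sigma(\rho)$.

Let $\rho<c_3n^{1/d}$ and $R=5r_0\rho$, with $c_3$ so small that $R\le L$ and $B(j,\rho)$ meets at most $c_2n$ cells. The indices $j$ for which $G(j,R)$ occurs are handled by Eqn.\ \ref{eq:hole}. Let $\sum'$ run over the others, and suppose $X\in\cS_{c_1}$. For these $j$, the set $X\setminus B(j,\rho)$ belongs to $\cS$ and is $r_0$-full at $(j,R)$. The function $v_j=h_X-h_{X\setminus B(j,\rho)}$ vanishes on it, and $\langle h_X,v_j\rangle=\|v_j\|^2=\Delta_{B(j,\rho)}$.

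Let $\zeta_j$ be a smooth cut-off that equals one on $B(j,\rho)$, is supported in $B(j,2\rho)$, and has derivatives bounded uniformly in $\rho$. Then $\zeta_j\tilde v_j=v_j$ on $X$, so these two functions have the same inner product with $h_X$. By Eqns.\ \ref{eq:synth} and \ref{eq:zeros2},
\[
{\sum}'\|v_j\|^2=\Big\langle h_X,{\sum}'\zeta_j\tilde v_j\Big\rangle\le q^{1/2}\Big(C\rho^{2\alpha+d}{\sum}'\|v_j\|^2\Big)^{1/2}.
\]
Thus $\sum'\Delta_{B(j,\rho)}\le C\rho^{2\alpha+d}q$, which proves Eqn.\ \ref{eq:rec}.

The quantity $\Sigma^*=\sup_{\rho\ge\rho_0}\rho^{-2\alpha-d}\Sigma(\rho)$ is finite. For a large constant $\rho_0$, Eqn.\ \ref{eq:rec} gives $\Sigma^*\le C\E q+\Sigma^*/2$. Since $\Sigma$ is non-decreasing, it follows that $\Sigma(\rho)\le C\rho^{2\alpha+d}\E q$ for all $\rho\ge1$.

If $\hat R_j=2R>5r_0$, then $G(j,R)$ occurs, by the end of Step 4. Summing Eqn.\ \ref{eq:hole} over $j$ and over $R\in\{5r_02^i\}$ gives
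\[
\sum_j\E[\hat R_j^{4K}\Delta_j]\le C\Sigma(1)+C\sum_RR^{4K}\mathrm{e}^{-cR^d}\Sigma(R)\le C\,\E q .
\]
This is Eqn.\ \ref{eq:goal}, so Eqn.\ \ref{eq:sob} is proved.

\emph{Step 6: the rate.} Return to the original coordinates, and let $p$ be the $L^2(\nu)$ projection of $f$ onto $\pi$. In the unresolved case take $v=p$ in the definition of $J_z$.

In the resolved case put $h=n^{-1/d}$. Extend $f-p$ to $\R^d$, and let $u$ be the part of the extension with frequencies at most $1/h$. Plancherel's theorem gives
\[
\|f-p-u\|_\nu+h^\alpha\|u\|_{H^\alpha}\le Ch^s\|f\|_{H^s},\qquad\|u\|_{L^2}\le C\|f-p\|_\nu .
\]
Since $z^{-1}\|u\|_k^2\le C(h^{2\alpha}\|u\|_{H^\alpha}^2+(h/\ell)^{2\alpha}\|u\|_{L^2}^2)$, the choice $v=p+u$ gives Eqn.\ \ref{eq:rate}. \qed

\small
\begin{thebibliography}{99}
\bibitem{Bach} F.~Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.}, 18, 2017.
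\bibitem{Bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation in \emph{J. Complexity}, 31, 2015.
\bibitem{BRS} E.~Bandoni, C.~P. Robert, and J.~Stoehr. Rate-optimal randomised kernel quadrature. arXiv:2605.18134, 2026.
\bibitem{BH} R.~Bardenet and A.~Hardy. Monte Carlo with determinantal point processes. \emph{Ann. Appl. Probab.}, 30, 2020.
\bibitem{BBC} A.~Belhadji, R.~Bardenet, and P.~Chainais. Kernel interpolation with continuous volume sampling. In \emph{ICML}, 2020.
\bibitem{CG} N.~Chopin and M.~Gerber. Higher-order stochastic integration through cubic stratification. arXiv:2210.01554, 2022.
\bibitem{DWH} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu. Unbiased estimators for random design regression. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{DS} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.}, 34, 1980.
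\bibitem{EZ} S.~M. Ermakov and V.~G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. \emph{Theory Probab. Appl.}, 5, 1960.
\bibitem{FSS} M.~Fanuel, J.~Schreurs, and J.~A.~K. Suykens. Determinantal point processes implicitly regularize semiparametric regression problems. \emph{SIAM J. Math. Data Sci.}, 4, 2022.
\bibitem{Goldman} A.~Goldman. The Palm measure and the Voronoi tessellation for the Ginibre process. \emph{Ann. Appl. Probab.}, 20, 2010.
\bibitem{GTG} P.~Gupta, H.-S. Tran, and S.~Ghosh. Sampling with graph wavelet kernels: optimality and adaptivity to regularity and geometry. arXiv:2611.29992, 2026.
\bibitem{KOS} T.~Karvonen, C.~J. Oates, and S.~S\"arkk\"a. A Bayes--Sard cubature method. arXiv:1804.03016, 2018.
\bibitem{KS} D.~Krieg and M.~Sonnleitner. Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.}, 44, 2024.
\bibitem{KKNU} P.~Kritzer, F.~Y. Kuo, D.~Nuyens, and M.~Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. \emph{J. Approx. Theory}, 240, 2019.
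\bibitem{Lyons} R.~Lyons. Determinantal probability: basic properties and conjectures. In \emph{Proc. ICM}, vol.~IV, 2014.
\bibitem{Macchi} O.~Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.}, 7, 1975.
\bibitem{MK} M.~Mahsereci and T.~Karvonen. Bayesian quadrature. arXiv:2602.16218, 2026.
\bibitem{Minsker} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.}, 127, 2017.
\bibitem{NWW} F.~J. Narcowich, J.~D. Ward, and H.~Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.}, 74, 2005.
\bibitem{Novak} E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Springer, 1988.
\bibitem{OGC} C.~J. Oates, M.~Girolami, and N.~Chopin. Control functionals for Monte Carlo integration. \emph{J. R. Stat. Soc. B}, 79, 2017.
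\bibitem{SA} D.~Sanz-Alonso. Non-asymptotic analysis of Mat\'ern regression: the roles of target and kernel lengthscales. arXiv:2608.22553, 2026.
\bibitem{ST} T.~Shirai and Y.~Takahashi. Random point fields associated with certain Fredholm determinants I. \emph{J. Funct. Anal.}, 205, 2003.
\bibitem{Soto} F.-J. Soto. Randomized quadrature with periodic kernels: applications to Cavalieri volume estimation. \emph{Image Anal. Stereol.}, 44, 2025.
\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{TBUA} N.~Tremblay, S.~Barthelm\'e, K.~Usevich, and P.-O. Amblard. Extended L-ensembles: a new representation for determinantal point processes. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem{Ullrich} M.~Ullrich. A Monte Carlo method for integration of multivariate smooth functions. \emph{SIAM J. Numer. Anal.}, 55, 2017.
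\end{thebibliography}

\end{document}
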